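# Sharp dose bounds in the sparse control of a phase field tumor model with logarithmic potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the three-dimensional relaxed phase field system for tumor growth whose sparse optimal control was studied by Sprekels and Tröltzsch. We assume that the potential is logarithmic, that the initial phase is separated from $\pm1$, and that the cytotoxic drug has no effect in healthy tissue. The existing theory needs the phase $\varphi$ to stay away from the pure phases, and its constants depend on pointwise bounds for the controls. We determine how far a sparsity functional can replace the upper bound for the drug. The nutrient control and the negative part of the drug are kept uniformly bounded. If the drug has size at most $D$ in the norm of $L^1(0,T;L^2(\Omega))$, which promotes sparsity in time, then for large $D$ the infimum of $\min(1+\varphi)$ lies between $e^{-CD^4}$ and $e^{-cD^4}$. The supremum of the second derivative of the drug-to-phase map, measured from this norm into the maximum norm, lies between $e^{cD^4}$ and $e^{CD^4}$. For the $L^2$ and $L^\infty$ norms, the sharp exponents are $4/3$ and $1/2$ in place of $4$. For the functionals that promote spatial or full sparsity, the infimum is zero and the supremum is infinite for every $D>0$.

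## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded domain with smooth boundary $\Gamma$ and outward unit normal $\mathbf n$. For a fixed $T>0$, we write $Q_t:=\Omega\times(0,t)$, $Q:=Q_T$ and $\Sigma:=\Gamma\times(0,T)$. Sprekels and Tröltzsch [14] investigated the following problem.

$(\mathcal{CP})$ Minimize
$$
\mathcal J=\frac{\beta_1}2\int_Q|\varphi-\widehat\varphi_Q|^2+\frac{\beta_2}2\int_\Omega|\varphi(T)-\widehat\varphi_\Omega|^2+\frac\nu2\int_Q|\mathbf u|^2+\kappa\bigl(g(u_1)+g(u_2)\bigr)\tag{1.1}
$$
over the controls $\mathbf u=(u_1,u_2)$ in a box $\mathcal U_{\rm ad}\subset L^\infty(Q)^2$, where
$$
\alpha\partial_t\mu+\partial_t\varphi-\Delta\mu=(P\sigma-A-u_1)h(\varphi)\quad\text{in }Q,\tag{1.2}
$$
$$
\beta\partial_t\varphi-\Delta\varphi+F'(\varphi)=\mu+\chi\sigma\quad\text{in }Q,\tag{1.3}
$$
$$
\partial_t\sigma-\Delta\sigma=-\chi\Delta\varphi+B(\sigma_s-\sigma)-E\sigma h(\varphi)+u_2\quad\text{in }Q,\tag{1.4}
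$$
$$
\partial_{\mathbf n}\mu=\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\sigma=0\ \text{ on }\Sigma,\qquad(\mu,\varphi,\sigma)(0)=(\mu_0,\varphi_0,\sigma_0).\tag{1.5}
$$
Here $\beta_1,\beta_2\ge0$, $\nu,\kappa>0$, the targets are square integrable, and $g$ is one of the norms
$$
g_T(u)=\int_0^T\|u(\cdot,t)\|_{L^2(\Omega)}\,dt,\qquad g_\Omega(u)=\int_\Omega\|u(x,\cdot)\|_{L^2(0,T)}\,dx,\qquad g_Q(u)=\int_Q|u|.\tag{1.6}
$$
They promote sparsity in time, sparsity in space, and full sparsity, respectively; see [15, 10, 2].

The state system was introduced in [4] as a relaxation of a model from [7]. Its unknowns are the chemical potential $\mu$, the nutrient $\sigma$, and the phase $\varphi$, where $(1+\varphi)/2$ is the local tumor fraction. The control $u_2$ supplies nutrient, and $u_1$ is a cytotoxic drug. As in [6], the drug is multiplied by an interpolation function with $h(-1)=0$, so that it does not act in healthy tissue. We work with the logarithmic potential
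$$
F(r)=F_1(r)-kr^2,\qquad F_1(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r),\qquad k>1.\tag{1.7}
$$

In [14], the control-to-state operator is shown to be twice continuously differentiable on $L^\infty(Q)^2$, and optimality and sparsity conditions are derived for all three functionals (1.6). This theory rests on the separation of $\varphi$ from $\pm1$, proved by Colli, Signori and Sprekels [4]. Separation plays the same role in the later analyses of related systems in [5] and [3]. In these works it is obtained by first bounding $\mu+\chi\sigma$ in $L^\infty(Q)$. For (1.7), the estimates of [4] give in this way $1+\varphi\ge e^{-C(1+D)}$, where $D$ bounds the controls in $L^\infty(0,T;L^2(\Omega))$.

None of the control norms in (1.1) can be used in that argument, because none of them bounds the solution of the three-dimensional heat equation in terms of its source. It is therefore natural to ask whether the cost functional can replace the upper bound for the drug, and what the best constants are.

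We answer both questions. Suppose that the drug has norm at most $D$, while $u_2$ and the negative part of $u_1$ obey a fixed pointwise bound. Let $\delta$ be the best constant in $1+\varphi\ge\delta$. Let $M$ be the best bound for the second derivative of $u_1\mapsto\varphi$, from the chosen norm into $C^0(\overline Q)$. Under the assumptions of Section 2, we obtain the following.

| Norm of the drug | $\ln(1/\delta)$ and $\ln M$ |
|---|---|
| $L^\infty(Q)$ (box constraint) | of exact order $D^{1/2}$ as $D\to\infty$ |
| $L^\infty(0,T;L^2(\Omega))$ (used in [4]) | of exact order $D^{4/5}$ as $D\to\infty$ |
| $L^2(Q)$ (Tikhonov term) | of exact order $D^{4/3}$ as $D\to\infty$ |
| $g_T$ (sparsity in time) | of exact order $D^{4}$ as $D\to\infty$ |
| $g_\Omega$ or $g_Q$ | infinite for every $D>0$ |

Thus exactly one of the three sparsity functionals controls the singularity of the potential. In terms of therapy, lowering the tumor fraction to a small value $\delta$ at even one point requires a $g_T$-dose of order $(\ln(1/\delta))^{1/4}$, and a single pulse of this order suffices.

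The exponents have a simple explanation. A pulse of height $r^{-4}$, radius $r$ and duration $r^2$ changes $\varphi$ by an amount of order one and lowers $\mu$ by an amount of order $r^{-2}$. The drug ceases to act near $\varphi=-1$, but the low chemical potential persists and drives $1+\varphi$ down to $e^{-c/r^2}$. The $g_T$-norm of the pulse is of order $r^{-1/2}$.

The main task is to show that no control does better, however many scales it uses. For this, we prove that $1+\varphi$ grows almost quadratically at most, away from its minimum point. Since $h(-1)=0$, this damps the drug where it could be harmful. The estimate is modeled on the growth estimate for the obstacle problem [1], but here the right-hand side is unbounded and has to be estimated together with the growth.

Section 2 contains the assumptions and the main results. Section 3 proves the separation estimate, and Section 4 bounds the derivatives of the control-to-state operator. The examples are constructed in Section 5.

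We write $\|\cdot\|_\infty$ for the norms of $L^\infty(\Omega)$ and $L^\infty(Q)$, and $\|\cdot\|_{p,q}$ for the norm of $L^q(0,T;L^p(\Omega))$. The operator norm from $L^p(\Omega)$ to $L^\infty(\Omega)$ is $\|\cdot\|_{p\to\infty}$, and $q'$ is the exponent conjugate to $q$. Positive constants $c,C$ may depend on the data in (A1)–(A3) below, on $\Omega$ and $T$, and on $p,q,u_*$. They never depend on $D$ or on the control.

## 2 General setting and main results

We make the following assumptions.

**(A1)** $\mu_0,\varphi_0,\sigma_0\in W_0:=\{v\in H^2(\Omega):\partial_{\mathbf n}v=0\}$, and $\delta_0:=\min_{\overline\Omega}(1-|\varphi_0|)>0$.

**(A2)** $h\in C^3(\mathbb R)\cap W^{3,\infty}(\mathbb R)$ is positive on $(-1,1)$, and $h(-1)=0$.

**(A3)** $\alpha,\beta,\chi>0$ and $P,A,B,E,\sigma_s\ge0$ are constants, and $F$ is given by (1.7).

These are the assumptions of [14] for the logarithmic potential, together with the modeling condition $h(-1)=0$. We use the following known result; see [4, Thm. 2.2] and [14, Thms. 2.1 and 2.5].

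**Theorem 2.1.** *For every $\mathbf u\in L^\infty(Q)^2$, the system (1.2)–(1.5) has a unique solution $\mathcal S(\mathbf u)=(\mu,\varphi,\sigma)$ in*
$$
\mathcal X:=\bigl(H^1(0,T;L^2(\Omega))\cap L^2(0,T;W_0)\cap C^0(\overline Q)\bigr)^3
$$
*with $\partial_t\varphi\in L^\infty(0,T;L^2(\Omega))$ and $\max_{\overline Q}|\varphi|<1$. The mapping $\mathcal S:L^\infty(Q)^2\to\mathcal X$ is twice continuously Fréchet differentiable.*

Let $\Phi(\mathbf u):=\varphi$. We denote its derivatives in the direction $(v,0)$ by $\Phi'(\mathbf u)v$ and $\Phi''(\mathbf u)[v,v]$. We fix a constant $u_*\ge0$. For a norm $N$ on $L^\infty(Q)$ and $D>0$, we put
$$
\mathcal U(N,D):=\{\mathbf u\in L^\infty(Q)^2:\ u_1\ge-u_*,\ |u_2|\le u_*,\ N(u_1)\le D\},
$$
$$
\delta(N,D):=\inf\Bigl\{\min_{\overline Q}\,(1+\Phi(\mathbf u)):\ \mathbf u\in\mathcal U(N,D)\Bigr\},
$$
$$
M(N,D):=\sup\bigl\{\|\Phi''(\mathbf u)[v,v]\|_\infty:\ \mathbf u\in\mathcal U(N,D),\ v\in L^\infty(Q),\ N(v)\le1\bigr\}.
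$$
Apart from $N(u_1)\le D$, there is no common upper bound for $u_1$.

**Theorem 2.2** (Sharp dose bounds). *Suppose that (A1)–(A3) hold. Let $N=\|\cdot\|_{p,q}$, where $1\le p,q\le\infty$ and*
$$
s:=\frac3p+\frac2q<4,\qquad s\ne2.
$$
*Then there are $c,C,D_0>0$ such that, for all $D\ge D_0$,*
$$
c\,D^{2/(4-s)}\le\ln\frac1{\delta(N,D)}\le C\,D^{2/(4-s)},\qquad c\,D^{2/(4-s)}\le\ln M(N,D)\le C\,D^{2/(4-s)}.\tag{2.1}
$$
*In particular, the exponent equals $4$ for $N=g_T=\|\cdot\|_{2,1}$.*

**Theorem 2.3** (Spatial and full sparsity). *Suppose that (A1)–(A3) hold, and let $N=g_\Omega$ or $N=g_Q$. Then $\delta(N,D)=0$ and $M(N,D)=\infty$ for every $D>0$. The same holds for $N=\|\cdot\|_{p,q}$ if $s>4$, and, for all sufficiently large $D$, if $s=4$.*

All controls in our examples satisfy $u_1\ge0$ and $u_2=0$. They work for every choice of the data in (A1)–(A3).

**Corollary 2.4.** *Suppose that (A1)–(A3) hold, and consider $(\mathcal{CP})$ with $g=g_T$. Assume that $\mathbf 0\in\mathcal U_{\rm ad}$ and that all admissible controls satisfy $-u_*\le u_1\le R$ and $|u_2|\le u_*$. Then every globally optimal state satisfies*
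$$
1+\overline\varphi\ge\exp\bigl(-C\,(1+\min\{\kappa^{-4},\nu^{-2/3},R^{1/2}\})\bigr)\quad\text{in }\overline Q.
$$
*Here $C$ also depends on $\beta_1,\beta_2$ and the targets, but not on $\kappa,\nu,R$.*

*Proof.* The sum $\kappa g_T(\overline u_1)+\frac\nu2\|\overline u_1\|_{2,2}^2$ is at most the cost of the zero control. Apply Theorem 2.2 with $(p,q)=(2,1)$, $(2,2)$ and $(\infty,\infty)$. ∎

**Remark 2.5.** The sharpness in Theorem 2.2 refers to all controls of a given size. We do not claim it for Corollary 2.4. For $s=2$, the lower bounds in (2.1) are also proved below, and the upper bounds follow with any exponent larger than $1$ by decreasing $p$. We leave the endpoint exponent open in this case, which involves none of the norms in the table.

## 3 Separation from the healthy phase

In Sections 3 and 4, we assume that $s<4$, $D\ge2$, $\mathbf u\in\mathcal U(\|\cdot\|_{p,q},D)$ and $(\mu,\varphi,\sigma)=\mathcal S(\mathbf u)$. We put
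$$
\vartheta:=2-\frac s2,\qquad\Lambda:=D^{1/\vartheta}=D^{2/(4-s)},\qquad w:=1+\varphi.
$$
By (A2), we have $0\le h(\varphi)\le Cw$. Each comparison argument below is justified by subtracting the two inequalities and testing with the positive part of the difference.

### 3.1 Preliminaries

Let $e^{t\Delta}$ be the Neumann heat semigroup. Its kernel $G$ has unit mass. On bounded time intervals,
$$
C^{-1}t^{-3/2}e^{-C|x-y|^2/t}\le G(t,x,y)\le Ct^{-3/2}e^{-|x-y|^2/(Ct)},\tag{3.1}
$$
$$
t\,\|\Delta e^{t\Delta}f\|_\infty+t^{1/2}\|\nabla e^{t\Delta}f\|_\infty\le C\|f\|_\infty;\tag{3.2}
$$
see [9, Chap. 3] and [11, Chap. 3]. Here we use that the inner distance of $\overline\Omega$ is comparable to the Euclidean distance.

For $a>0$, let
$$
(R_af)(t):=\frac1a\int_0^te^{(t-\tau)\Delta/a}f(\tau)\,d\tau
$$
be the solution of $a\partial_ty-\Delta y=f$ with zero Neumann and initial data. Then $R_\beta R_af=K_a*f$, where $*$ is the convolution in time and
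$$
K_a(t):=\frac t{a\beta}\int_0^1\exp\Bigl(t\Bigl(\frac\lambda a+\frac{1-\lambda}\beta\Bigr)\Delta\Bigr)d\lambda.\tag{3.3}
$$
We need $K_1$ and $K:=K_\alpha$. By (3.1) and (3.2),
$$
\|K_a(t)\|_{p\to\infty}+t\,\|K_a'(t)\|_{p\to\infty}\le Ct^{1-3/(2p)}.\tag{3.4}
$$
Hölder's inequality in time yields
$$
\|K_a*f\|_{L^\infty(Q_t)}\le Ct^\vartheta\|f\|_{p,q},\qquad\|R_af\|_{L^\infty(Q_t)}\le Ct^{1-s/2}\|f\|_{p,q}\quad\text{if }s<2.\tag{3.5}
$$
The first of these estimates holds for all $s<4$.

Extend a function $y$ by $y(0)$ to negative times, and let $\omega(y;\tau):=\sup_{t\le T}\|y(t)-y(t-\tau)\|_\infty$. With $\theta:=\frac12\min\{\vartheta,\frac14\}$, we have
$$
\omega(K*f;\tau)\le C\tau^\theta\|f\|_{p,q},\qquad\omega(R_\beta f;\tau)\le C\tau^\theta\|f\|_{2,\infty}.\tag{3.6}
$$
Indeed, the time lags $t\le2\tau$ are covered by (3.5). For $t>2\tau$, (3.4) gives $\|K(t)-K(t-\tau)\|_{p\to\infty}\le C\tau^\theta t^{1-\theta-3/(2p)}$, and this power of $t$ belongs to $L^{q'}(0,T)$. For $R_\beta$, the corresponding bound is $C\tau^\theta t^{-\theta-3/4}$.

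The next estimate is familiar from parabolic equations with reflection; cf. [13].

**Lemma 3.1.** *Let $f\in L^2(Q)$, $0\le c_0\in L^\infty(Q)$, and $y+R_\beta(c_0y)=R_\beta f$. Then $\|y\|_{L^\infty(Q_t)}\le2\|R_\beta f\|_{L^\infty(Q_t)}$ for $0<t\le T$.*

*Proof.* The two functions $R_\beta f\pm\|R_\beta f\|_{L^\infty(Q_t)}$ are a nonnegative supersolution and a nonpositive subsolution of $\beta\partial_ty-\Delta y+c_0y=f$ in $Q_t$. ∎

We now show that all couplings, except the one through the drug, cost only a logarithm.

**Lemma 3.2.** *Let $m:=R_\alpha(u_1h(\varphi))$. Then*
$$
\beta\partial_tw-\Delta w+\ln w=b-m\quad\text{in }Q,\tag{3.7}
$$
*with a function $b$ such that*
$$
\|b\|_\infty+\|\sigma\|_\infty+\|\ln(1-\varphi)\|_\infty\le C\ln D.\tag{3.8}
$$
*Moreover, $m\ge-C$, and*
$$
\|\varphi-\varphi_0\|_{L^\infty(Q_t)}\le C\bigl(t^{1/4}+t\ln D+t^\vartheta\|u_1\|_{p,q}\bigr).\tag{3.9}
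$$

*Proof.* The bound $m\ge-C$ follows from $u_1\ge-u_*$. The function $b_0:=\mu+m+\chi\sigma+2k\varphi$ is bounded by Theorem 2.1. Equation (1.3) reads
$$
(\beta\partial_t-\Delta)(\varphi-\varphi_0)+F_1'(\varphi)-F_1'(\varphi_0)=f:=b_0+\Delta\varphi_0-F_1'(\varphi_0)-m.
$$
It remains valid for $t<0$ if we put $\varphi=\varphi_0$ and $f=0$ there. Since $F_1'$ is increasing, Lemma 3.1 applies both to $\varphi-\varphi_0$ and to $\varphi-\varphi(\cdot-\tau)$. As $R_\beta m=K*(u_1h(\varphi))$, we infer from (3.6) that
$$
\omega(\varphi;\tau)\le2\,\omega(R_\beta f;\tau)\le\Theta\tau^\theta,\qquad\Theta:=C(D+\|b_0\|_\infty)\ge2.
$$
Integration by parts gives
$$
a\,(R_a\partial_t\varphi)(t)=e^{t\Delta/a}(\varphi(t)-\varphi_0)+\frac1a\int_0^t\Delta e^{\tau\Delta/a}\bigl(\varphi(t-\tau)-\varphi(t)\bigr)d\tau.
$$
Hence, by (3.2),
$$
\|R_a\partial_t\varphi\|_\infty\le C+C\int_0^T\min\{2,\Theta\tau^\theta\}\frac{d\tau}\tau\le C\ln\Theta\qquad\text{for }a\in\{1,\alpha\}.
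$$
Now (1.2) and (1.4) can be written as
$$
\mu=e^{t\Delta/\alpha}\mu_0+R_\alpha\bigl(-\partial_t\varphi+(P\sigma-A)h(\varphi)\bigr)-m,\tag{3.10}
$$
$$
\sigma=\chi\varphi+e^{t\Delta}(\sigma_0-\chi\varphi_0)+R_1\bigl(-\chi\partial_t\varphi+B(\sigma_s-\sigma)-E\sigma h(\varphi)+u_2\bigr).\tag{3.11}
$$
Gronwall's lemma in (3.11), followed by (3.10), yields $\|\sigma\|_\infty+\|b_0\|_\infty\le C\ln\Theta$. By the definition of $\Theta$, both norms are then at most $C\ln D$. Lemma 3.1 and (3.5) now give (3.9).

Finally, $\beta\partial_t\varphi-\Delta\varphi+F_1'(\varphi)=b_0-m\le C\ln D$. Comparison with a constant shows that $1-\varphi\ge D^{-C}$. Thus (3.7) and (3.8) hold with $b:=b_0+\ln(1-\varphi)$. ∎

The rest of this section proves the following result.

**Proposition 3.3.** *If $s<4$ and $s\neq2$, then $w\ge e^{-C\Lambda}$ in $\overline Q$.*

### 3.2 The case $2<s<4$, including directional sparsity in time

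Fix $\gamma\in(s-2,2)$. For a small $\varepsilon\in(0,1)$, to be chosen later, define $r_0\in(0,1)$ by
$$
D\,r_0^{4-s}=\varepsilon.
$$
Then $Dr_0^2\le\varepsilon$. Until $\varepsilon$ is fixed, the constants are independent of it.

Let $\delta:=\min_{\overline Q}w=w(x_0,t_0)$. We may assume that $\delta<\delta_0/2$. By (3.9), we have $|\varphi-\varphi_0|\le C\varepsilon^{1/4}$ for $t\le r_0^2$. Hence $t_0>r_0^2$ if $\varepsilon$ is small. We put
$$
\ell:=r_0\delta^{1/\gamma},\qquad d(x,t):=\ell+|x-x_0|+\sqrt{t_0-t},\qquad X:=\max_{\overline\Omega\times[0,t_0]}w\,\Bigl(\frac{r_0}d\Bigr)^\gamma.
$$
The number $X$ is finite, and evaluation at $(x_0,t_0)$ shows that $X\ge1$. We shall prove that $X\le C$.

For $\ell\le r\le r_0$, we use the notation
$$
\hat r:=\frac r{r_0},\qquad t_r:=t_0-r^2,\qquad Z_r:=\overline\Omega\times[t_r,t_0],\qquad\rho_r(x):=\Bigl(1+\frac{|x-x_0|}r\Bigr)^\gamma.
$$
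Moreover, $R^r$ denotes the operator $R_\beta$ with initial time $t_r$ in place of $0$. By the definition of $X$,
$$
w\le4X\hat r^\gamma\rho_r\quad\text{in }Z_r.\tag{3.12}
$$
We also have
$$
C^{-1}\rho_r\le e^{\tau\Delta/\beta}\rho_r\le C\rho_r\quad\text{for }0\le\tau\le r^2.\tag{3.13}
$$
The upper bound follows from (3.1) and $\rho_r(y)\le\rho_r(x)(1+|x-y|/r)^\gamma$. It holds in the same way for $1/\rho_r$, and Jensen's inequality then gives the lower bound.

**First estimate.** We claim that
$$
R^r(|b|+|m|)\le C\varepsilon X\hat r^2\rho_r\quad\text{in }Z_r.\tag{3.14}
$$
For $b$, this follows from $r^2\ln D\le\varepsilon\hat r^2$. Next, $|m|\le CR_\alpha(|u_1|w)$. The semigroup property and (3.1) give, for $(x,t)\in Z_r$,
$$
(R^r|m|)(x,t)\le C\int_0^t\!\!\int_\Omega\min\{r^2,\tau\}\,\tau^{-3/2}e^{-|x-y|^2/(C\tau)}\,(|u_1|w)(y,t-\tau)\,dy\,d\tau.
$$
For $\tau>r_0^2$, we use $w\le2$. For $\tau\le r_0^2$, we use
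$$
w(y,t-\tau)\le CXr_0^{-\gamma}\bigl(r^\gamma\rho_r(x)+|x-y|^\gamma+\tau^{\gamma/2}\bigr).
$$
Hölder's inequality, first in $y$ and then in $\tau$, leads to
$$
\begin{aligned}
(R^r|m|)(x,t)\le{}&CDX\hat r^\gamma\rho_r(x)\,\bigl\|\min\{r^2,\tau\}\,\tau^{-3/(2p)}\bigr\|_{L^{q'}(0,\infty)}\\
&+CDXr_0^{-\gamma}r^2\,\bigl\|\tau^{\gamma/2-3/(2p)}\bigr\|_{L^{q'}(0,r_0^2)}+CDr^2\,\bigl\|\tau^{-3/(2p)}\bigr\|_{L^{q'}(r_0^2,\infty)}.
\end{aligned}
$$
Because $2<s<4$ and $\gamma>s-2$, the three norms are finite. They are constant multiples of $r^{4-s}$, $r_0^{\gamma+2-s}$ and $r_0^{2-s}$, respectively. The right-hand side is therefore at most
$$
C\varepsilon\bigl(X\hat r^{\gamma+4-s}\rho_r(x)+X\hat r^2+\hat r^2\bigr).
$$
Since $\gamma+4-s>2$, this proves (3.14).

**Second estimate.** Let $w_r(t):=e^{(t-t_r)\Delta/\beta}w(t_r)\ge0$. By (3.7),
$$
w=w_r+R^r(b-m)-R^r(\ln w)\quad\text{in }Z_r.\tag{3.15}
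$$
We evaluate this at $(x_0,t_0)$. Using (3.14), $\ln w\le\ln2$, $r^2\le\varepsilon\hat r^2$ and $\delta\le\hat r^\gamma$, we find that
$$
w_r(x_0,t_0)\le(1+C\varepsilon X)\,\hat r^\gamma.\tag{3.16}
$$
Next, consider
$$
\overline w:=w_r+R^r(b-m)+C_1\varepsilon X\hat r^2e^{(t-t_r)\Delta/\beta}\rho_r+r^2+\beta^{-1}|\ln r^2|\,(t-t_r).
$$
By (3.13) and (3.14), we can choose $C_1$ such that $\overline w\ge r^2$ in $Z_r$. Then $\ln\overline w\ge-|\ln r^2|$, so that $\overline w$ is a supersolution of (3.7) with $\overline w(t_r)\ge w(t_r)$. As $r^2(1+|\ln r|)\le Cr^\gamma\le C\hat r^\gamma$, we conclude that
$$
w\le w_r+C(1+\varepsilon X)\,\hat r^\gamma\rho_r\quad\text{in }Z_r.\tag{3.17}
$$

**Third estimate.** Let the maximum defining $X$ be attained at $(x,t)$, and put $r:=2d(x,t)$. Then $X=2^\gamma\hat r^{-\gamma}w(x,t)$. If $r>r_0$, this gives $X\le8$.

Otherwise, $r\in[\ell,r_0]$, $|x-x_0|\le r/2$, and $\frac34r^2\le t-t_r\le r^2$. The upper bound in (3.1) yields
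$$
w_r(x,t)\le Cr^{-3}\int_\Omega e^{-|y-x_0|^2/(Cr^2)}\,w(y,t_r)\,dy.
$$
We split the integral at $|y-x_0|=nr$, where $n\ge1$. Since $w\ge0$, the lower bound in (3.1) shows that the inner part is at most $C_nw_r(x_0,t_0)$. By (3.12), the outer part is at most $Cn^{-1}X\hat r^\gamma$. Together with (3.16) and (3.17), this gives
$$
X\le C_n(1+\varepsilon X)+Cn^{-1}X.
$$
We first choose $n$ large and then fix $\varepsilon$ small. It follows that $X\le C$.

**Conclusion.** Take $r:=r_0\sqrt\delta$, which belongs to $[\ell,r_0]$ because $\gamma<2$. By (3.12),
$$
-\ln w\ge\frac\gamma2\ln\frac1\delta-C\rho_r\quad\text{in }Z_r.
$$
We insert this in (3.15) at $(x_0,t_0)$, and use $w_r\ge0$, (3.13), (3.14) and $\hat r^2=\delta$. The result is
$$
\delta\ge\frac{r_0^2\,\delta}\beta\Bigl(\frac\gamma2\ln\frac1\delta-C\Bigr)-C\delta.
$$
Thus $\ln(1/\delta)\le Cr_0^{-2}\le C\Lambda$, as asserted.

### 3.3 The case $s<2$, including box constraints

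Here $m$ is bounded, but (3.5) only gives $m\le CD$. It suffices to prove that $m\le C\Lambda$, because the constant $\min\{\delta_0,e^{-C\Lambda}\}$ is then a subsolution of (3.7).

Let
$$
m_1:=R_\alpha\bigl(u_1h(\varphi)\mathbf 1_{\{w>1/D\}}\bigr)\in C^0(\overline Q),\qquad\overline m:=\max_{\overline Q}m_1.
$$
Since $h(\varphi)\le Cw$, (3.5) shows that $\|m-m_1\|_\infty\le C$. In particular, $-C\le m_1\le\overline m$. We may assume that $\overline m>0$.

The maximum $\overline m$ is attained at some point $(x_0,t_0)$ with $w(x_0,t_0)\ge1/D$. Indeed, let $m_*$ be the maximum of $m_1^+$ on $\{w\ge1/D\}$, or zero if this set is empty. The source of $m_1$ vanishes where $m_1>m_*$, so testing with $(m_1-m_*)^+$ gives $m_1\le m_*$.

Put $r:=\Lambda^{-1/2}$, so that $Dr^{2-s}=\Lambda$, and let $n\ge2$. If $t_0\le n^2r^2$, then $\overline m\le C_n\Lambda$ by (3.5). Otherwise, with $t_1:=t_0-n^2r^2$, the same estimate gives
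$$
\|m_1(t)-e^{(t-t_1)\Delta/\alpha}m_1(t_1)\|_\infty\le C_n\Lambda\quad\text{for }t_1\le t\le t_0.
$$
By (3.2), the oscillation of $e^{(t-t_1)\Delta/\alpha}m_1(t_1)$ on
$$
Z:=\{x\in\overline\Omega:|x-x_0|\le r\}\times[t_0-r^2,t_0]
$$
is at most $C(\overline m+1)/n$. We fix $n$ so large that this is at most $(\overline m+1)/2$. Then
$$
b-m\le-\overline m/2+C\Lambda\quad\text{in }Z.\tag{3.18}
$$

By the uniform exterior ball condition, there is a constant $c_\Omega$ such that $2(x-x_0)\cdot\mathbf n(x)\ge-c_\Omega|x-x_0|^2$ on $\Gamma$. Fix a smooth function $j\ge0$ on $\overline\Omega$ with $\partial_{\mathbf n}j=c_\Omega$, and set
$$
\overline w:=\frac1{2D}+\frac2{r^2}\bigl(e^{j(x)}|x-x_0|^2+t_0-t\bigr).
$$
Then $\partial_{\mathbf n}\overline w\ge0$ on $\Gamma$, and $\overline w\ge2$ if $|x-x_0|\ge r$ or $t=t_0-r^2$. Moreover,
$$
\beta\partial_t\overline w-\Delta\overline w+\ln\overline w\ge-C\Lambda.
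$$
If $\overline m$ exceeded a sufficiently large multiple of $\Lambda$, then (3.18) and comparison in $Z$ would give $w(x_0,t_0)\le1/(2D)$. This is a contradiction. Hence $\overline m\le C\Lambda$, and Proposition 3.3 is proved. ∎

**Remark 3.4.** The condition $h(-1)=0$ cannot be omitted. Lemma 3.2 does not use it. If $h>0$ on $[-1,1]$ and $\mathbf u\equiv(D,0)$, then $m\ge cDt$, and integration of (3.7) gives $\int_Q\ln w\le C\ln D-cD$. Thus $\min w\le e^{-cD}$ for large $D$, whereas $w\ge e^{-C\sqrt D}$ under (A2).

## 4 Bounds for the derivatives of the control-to-state operator

In this section, $h$, $F$ and their derivatives are evaluated at $\varphi$. We consider the linear system
$$
\begin{aligned}
&\alpha\partial_t\eta+\partial_t\xi-\Delta\eta=Ph\zeta+(P\sigma-A-u_1)h'\xi+f_1,\\
&\beta\partial_t\xi-\Delta\xi+F''\xi=\eta+\chi\zeta+f_2,\\
&\partial_t\zeta-\Delta\zeta=-\chi\Delta\xi-(B+Eh)\zeta-E\sigma h'\xi+f_3,
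\end{aligned}\tag{4.1}
$$
with zero Neumann and initial data.

Theorem 2.1 allows us to differentiate the state system twice in a direction $(v,0)$. The first derivative $(\eta_1,\xi_1,\zeta_1)$ solves (4.1) with $(f_1,f_2,f_3)=(-vh,0,0)$. The second derivative solves it with
$$
\begin{aligned}
f_1&=2Ph'\zeta_1\xi_1+(P\sigma-A-u_1)h''\xi_1^2-2vh'\xi_1,\\
f_2&=-F'''\xi_1^2,\qquad f_3=-2Eh'\zeta_1\xi_1-E\sigma h''\xi_1^2.
\end{aligned}\tag{4.2}
$$

**Lemma 4.1.** *Let $(\eta,\xi,\zeta)\in\mathcal X$ solve (4.1) with bounded $f_1,f_2,f_3$. Then*
$$
\xi+R_\beta(F_1''\xi)=K*(f_1-u_1h'\xi)+R_\beta f_2+\mathcal E,\tag{4.3}
$$
*where, for $0<t\le T$,*
$$
\|\zeta\|_{L^2(Q_t)}+\|\mathcal E\|_{L^\infty(Q_t)}\le C\ln D\,\|\xi\|_{L^2(0,t;L^\infty(\Omega))}+C\|f_3\|_{L^2(Q_t)}.\tag{4.4}
$$

*Proof.* With $f_4:=-(B+Eh)\zeta-E\sigma h'\xi+f_3$, the third equation becomes
$$
\zeta=\chi\xi-\chi\,\partial_tR_1\xi+R_1f_4.
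$$
The energy inequality for the heat equation gives $\|\partial_tR_1\xi\|_{L^2(Q_t)}\le\|\xi\|_{L^2(Q_t)}$. The bound for $\zeta$ thus follows from (3.8) and Gronwall's lemma.

We insert this formula for $\zeta$, and the corresponding one for $\eta$, in the second equation. Since $K_a*\partial_t\xi=K_a'*\xi$, we obtain (4.3) with
$$
\mathcal E=(2k+\chi^2)R_\beta\xi-(K'+\chi^2K_1')*\xi+K*\bigl(Ph\zeta+(P\sigma-A)h'\xi\bigr)+\chi K_1*f_4.
$$
By (3.4), the operators $K_a'(t)$ are uniformly bounded on $L^\infty(\Omega)$. By (3.5) with $p=q=2$, convolution with $K_a$ maps $L^2(Q_t)$ boundedly into $L^\infty(Q_t)$. This proves the bound for $\mathcal E$. ∎

**Proposition 4.2.** *If $s<4$ and $s\ne2$, then, for all $v\in L^\infty(Q)$,*
$$
\|\Phi'(\mathbf u)v\|_\infty\le e^{C\Lambda}\|v\|_{p,q},\qquad\|\Phi''(\mathbf u)[v,v]\|_\infty\le e^{C\Lambda}\|v\|_{p,q}^2.
$$

*Proof.* For a solution of (4.1) and $\lambda>0$, put
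$$
\Xi:=\sup_{0<t\le T}e^{-\lambda t}\|\xi\|_{L^\infty(Q_t)},\qquad\mathcal F:=\|K*f_1\|_\infty+\|f_2\|_\infty+\|f_3\|_{L^2(Q)}.
$$
We apply Lemma 3.1 to (4.3). Using (3.4), (4.4) and $\|\tau^{1-3/(2p)}e^{-\lambda\tau}\|_{L^{q'}(0,\infty)}=C\lambda^{-\vartheta}$, we find that
$$
\Xi\le C\mathcal F+C\bigl(D\lambda^{-\vartheta}+\lambda^{-1/2}\ln D\bigr)\,\Xi.
$$
If $\lambda$ is a sufficiently large multiple of $\Lambda$, the last term can be absorbed. Consequently,
$$
\|\xi\|_\infty+\|\zeta\|_{L^2(Q)}\le e^{C\Lambda}\mathcal F.
$$

Now let $\|v\|_{p,q}\le1$. For the first derivative, (3.5) gives $\mathcal F\le C$. For the second derivative, we note that $\|F'''\|_\infty\le e^{C\Lambda}$ by Proposition 3.3 and (3.8). In (4.2), we estimate the terms of $f_1$ that contain $u_1$ or $v$ in the norm $\|\cdot\|_{p,q}$, and its other terms in $L^2(Q)$. The bound for $(\xi_1,\zeta_1)$ and (3.5) then give $\mathcal F\le e^{C\Lambda}$. ∎

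Propositions 3.3 and 4.2 prove the upper bounds in (2.1).

## 5 Sharpness of the bounds

Throughout this section, we fix a point $x_1\in\Omega$.

### 5.1 A single pulse

Let $\psi_0\in C_c^\infty(B_1(0))$ satisfy $0\le\psi_0\le1=\psi_0(0)$. For small $\varepsilon,r>0$, put $\psi(x):=\psi_0(\varepsilon(x-x_1)/r)$ and
$$
u_1(x,t):=\frac{\alpha\beta}{h(\varphi_0(x_1))}\,\varepsilon r^{-4}\,\psi(x)\,\mathbf 1_{(0,r^2)}(t),\qquad u_2:=0.\tag{5.1}
$$
We show that this pulse makes $w$ exponentially small at a point where $w$ still reacts at order one to a relative change of the dose.

**Proposition 5.1.** *There is some $\varepsilon>0$ such that, for all sufficiently small $r$, there is a point $z_*\in\overline Q$ with*
$$
1+\Phi(\mathbf u)(z_*)=\delta_r:=e^{-\varepsilon^2/r^2},\qquad(\Phi'(\mathbf u)u_1)(z_*)\le-\delta_0/2.
$$

*Proof.* We take $\varepsilon$ small, and then $r$ small depending on $\varepsilon$. The constants in $C$ and $O(\cdot)$ are independent of both. We put
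$$
V:=\varepsilon r^{-2},\qquad T_r:=4/V.
$$
Lemmas 3.2 and 4.1 will be used with $p=q=\infty$ and $D=r^{-4}$.

**Step 1: the source.** By (3.9),
$$
\varphi=\varphi_0+O(\varepsilon)\quad\text{in }Q_{r^2}.\tag{5.2}
$$
As $\varphi_0$ is continuous, it follows that $u_1h(\varphi)=\alpha\beta\varepsilon r^{-4}(\psi+O(\varepsilon))\mathbf 1_{(0,r^2)}$.

The function $\psi$ has compact support in $\Omega$, and $T_r\|\Delta\psi\|_\infty\le C\varepsilon$. Differentiating (3.3), we therefore find that $\alpha\beta K'(t)\psi=\psi+O(\varepsilon)$ for $t\le T_r$. Hence, in $Q_{T_r}$,
$$
K'*(u_1h(\varphi))=V\min\{t/r^2,1\}\,(\psi+O(\varepsilon)),\qquad K*(u_1h(\varphi))=Vt\,\psi+O(\varepsilon).\tag{5.3}
$$

**Step 2: the velocity of the phase.** Inserting (3.10) and (3.11) in (1.3), we obtain
$$
\begin{aligned}
\varphi={}&e^{t\Delta/\beta}\varphi_0+\alpha K(t)\mu_0+\chi K_1(t)(\sigma_0-\chi\varphi_0)+R_\beta\bigl(\chi^2\varphi-F'(\varphi)\bigr)\\
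&+K*\bigl(-\partial_t\varphi+(P\sigma-A-u_1)h(\varphi)\bigr)+\chi K_1*\bigl(-\chi\partial_t\varphi+B(\sigma_s-\sigma)-E\sigma h(\varphi)\bigr).
\end{aligned}
$$
We differentiate in time, using $\partial_tR_\beta y=\beta^{-1}e^{t\Delta/\beta}y(0)+R_\beta\partial_ty$ and $\|e^{t\Delta/\beta}\Delta\varphi_0\|_\infty\le Ct^{-3/4}$. The kernels acting on $\partial_t\varphi\in L^\infty(0,T;L^2(\Omega))$ have integrable norms from $L^2(\Omega)$ to $L^\infty(\Omega)$. Thus $t^{3/4}\partial_t\varphi$ is bounded. Since $F_1''\ge2$ and $\|\sigma\|_\infty\le C|\ln r|$, we also obtain, for almost every $t$,
$$
\|\partial_t\varphi(t)+(K'*(u_1h(\varphi)))(t)\|_\infty\le Ct^{-3/4}+C|\ln r|+C\int_0^t\|F_1''(\varphi(\tau))\|_\infty\|\partial_t\varphi(\tau)\|_\infty\,d\tau.\tag{5.4}
$$

Let $t_*$ be the largest $t\le T_r$ such that
$$
I(t):=\int_0^t\|F_1''(\varphi(\tau))\|_\infty\,d\tau\le\sqrt\varepsilon\qquad\text{and}\qquad w\ge\delta_r\ \text{ in }\overline{Q_t}.
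$$
By (5.2), we have $F_1''(\varphi)\le C$ in $Q_{r^2}$, and $t_*>r^2$. Therefore,
$$
\int_0^{t_*}\|F_1''(\varphi(\tau))\|_\infty(\tau^{-3/4}+V)\,d\tau\le Cr^{1/2}+\sqrt\varepsilon\,(r^{-3/2}+V)\le2\sqrt\varepsilon\,V.
$$
By (5.3) and (5.4), the finite number $Y:=\operatorname{ess\,sup}_{t<t_*}\|\partial_t\varphi(t)\|_\infty/(t^{-3/4}+V)$ satisfies $Y\le C+C\sqrt\varepsilon\,Y$. So $Y\le C$. Returning to (5.4), we find that
$$
\partial_t\varphi=-V\bigl(\psi+O(\sqrt\varepsilon)\bigr)\quad\text{for }r^2<t<t_*.\tag{5.5}
$$
Integration, together with (5.2) and $Vt_*\le4$, gives
$$
\varphi=\varphi_0-Vt\,\psi+O(\sqrt\varepsilon)\quad\text{in }\overline{Q_{t_*}}.\tag{5.6}
$$

**Step 3: the level $\delta_r$ is reached.** By (5.6), we have $1-\varphi\ge\delta_0/2$ in $Q_{t_*}$. Suppose that $w(x,t)\le\delta_0/2$ at some point with $t\le t_*$. Then $t>r^2$ by (5.2), and $\psi(x)\ge\delta_0/16$ by (5.6). Integrating (5.5) over $(t,t_*)$, we get
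$$
w(x,t)\ge\delta_r+\frac{\delta_0}{32}\,V\,(t_*-t).
$$
Since $F_1''(\varphi)=1/w+1/(1-\varphi)$, it follows that
$$
I(t_*)\le CT_r+CV^{-1}\ln(1+1/\delta_r)\le C\varepsilon<\sqrt\varepsilon.
$$
Moreover, $t_*<T_r$, because otherwise (5.6) would give $w(x_1,T_r)\le2-4+O(\sqrt\varepsilon)<0$. By the maximality of $t_*$, there is thus a point $z_*=(x_*,t_*)$ with $w(z_*)=\delta_r$.

**Step 4: the derivative.** Let $\xi:=\Phi'(\mathbf u)u_1$ and $\Xi(t):=\|\xi\|_{L^\infty(Q_t)}$. We apply Lemma 4.1 with $f_1=-u_1h(\varphi)$ and $f_2=f_3=0$. For $r^2\le t\le t_*$, we have in $Q_t$
$$
|R_\beta(F_1''(\varphi)\xi)|+|\mathcal E|\le C\bigl(\sqrt\varepsilon+|\ln r|\,T_r^{1/2}\bigr)\Xi(t)\le C\sqrt\varepsilon\,\Xi(t),
$$
$$
|K*(u_1h'(\varphi)\xi)|\le CVt\,\Xi(r^2).
$$
With $t=r^2$, (4.3) and (5.3) give $\Xi(r^2)\le C\varepsilon$. With $t=t_*$, they then give $\Xi(t_*)\le C$. Consequently, by (5.6),
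$$
\xi=-Vt\,\psi+O(\sqrt\varepsilon)=\varphi-\varphi_0+O(\sqrt\varepsilon)\quad\text{in }\overline{Q_{t_*}}.
$$
In particular, $\xi(z_*)\le\delta_r-\delta_0+C\sqrt\varepsilon\le-\delta_0/2$. ∎

We now fix $\varepsilon$ as in Proposition 5.1. Let $N$ be any norm, and suppose that the pulse satisfies $2N(u_1)\le D$. Then $\lambda\mathbf u\in\mathcal U(N,D)$ for $0\le\lambda\le2$. The function $y(\lambda):=1+\Phi(\lambda\mathbf u)(z_*)$ is positive, and
$$
y(1)=\delta_r,\qquad y'(1)\le-\delta_0/2,\qquad y''\le M(N,D)\,D^2\ \text{ on }[0,2].
$$
As in Glaeser's inequality [8], positivity forces the second derivative to be large. Indeed, Taylor's formula at $\lambda=1+4\delta_r/\delta_0\le2$ gives
$$
0<-\delta_r+8M(N,D)D^2\delta_r^2/\delta_0^2.
$$
For all sufficiently small $r$ with $2N(u_1)\le D$, we have thus shown that
$$
\delta(N,D)\le e^{-\varepsilon^2/r^2},\qquad M(N,D)\ge\frac{\delta_0^2}{8D^2}\,e^{\varepsilon^2/r^2}.\tag{5.7}
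$$

By (5.1), we have $\|u_1\|_{p,q}\le C_2r^{s-4}$.

If $s<4$ and $D$ is large, we choose $r$ such that $2C_2r^{s-4}=D$. Then $r^{-2}=c\,D^{2/(4-s)}$, and (5.7) yields the lower bounds in (2.1). This completes the proof of Theorem 2.2.

If $s>4$, or if $s=4$ and $D\ge2C_2$, we may let $r\to0$ in (5.7). This proves the last assertion of Theorem 2.3.

### 5.2 Spatial directional sparsity and full sparsity

The pulses (5.1) satisfy $g_Q(u_1)\le Cr$, while $g_\Omega(u_1)$ is independent of $r$. So $g_\Omega$ is critical for the scaling, and small doses require another construction. We spread the dose over many time scales, in the manner of Moser's functions [12]. For small $r$, let
$$
v_r(x,t):=\frac{\mathbf 1_{B_r(x_1)}(x)\,\mathbf 1_{(0,r-r^2)}(t)}{r^3\,|\ln r|^{1/2}\,(r-t)^{1/2}}.
$$
Then $g_\Omega(v_r)=4\pi/3$, $g_Q(v_r)\le\sqrt T\,g_\Omega(v_r)$, and $\|v_r\|_\infty\le r^{-4}$.

By (3.1) and (3.3), the kernel of $K(\tau)$ at $(x_1,y)$ is at least $c\,\tau^{-1/2}$ if $|y-x_1|\le\sqrt\tau$. Hence
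$$
(K*v_r)(x_1,r)\ge c\,|\ln r|^{-1/2}\int_{r^2}^r\frac{d\tau}\tau=c\,|\ln r|^{1/2}.\tag{5.8}
$$
Let $N\in\{g_\Omega,g_Q\}$ and $D>0$. We fix $\lambda\in(0,1]$ such that $N(\lambda v_r)\le\min\{1,D\}$ for all small $r$, and we put $\mathbf u:=(\lambda v_r,0)$.

Suppose first that $\delta:=\delta(N,D)>0$. Lemma 3.2, applied with the $L^\infty$ bound $r^{-4}$, gives
$$
w=e^{t\Delta/\beta}(1+\varphi_0)+R_\beta(b-\ln w)-K*(u_1h(\varphi)),\qquad\|b\|_\infty\le C|\ln r|.
$$
In $Q_r$, the sum of the first two terms is at most $2-\delta_0+Cr(|\ln r|+|\ln\delta|)$. For small $r$, we therefore have $\delta\le w\le2-\delta_0/2$ in $Q_r$. By (A2), $h(\varphi)$ is bounded below there by some $h_*>0$ independent of $r$. Now (5.8) gives
$$
w(x_1,r)\le2-c\lambda h_*|\ln r|^{1/2},
$$
which is negative for small $r$. This contradiction shows that $\delta(N,D)=0$.

Suppose next that $M(N,D)<\infty$. Since $|\Phi(\mathbf u)-\Phi(\mathbf 0)|\le2$, Taylor's formula shows that $\xi:=\Phi'(\mathbf 0)u_1$ satisfies $\|\xi\|_\infty\le2+M(N,D)/2$. Lemma 4.1, applied at the zero control, then yields
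$$
\|K*(u_1h(\Phi(\mathbf 0)))\|_\infty\le C\|\xi\|_\infty\le C\,(1+M(N,D)).
$$
But $h(\Phi(\mathbf 0))$ has a positive minimum on $\overline Q$, so this contradicts (5.8) as $r\to0$. Hence $M(N,D)=\infty$, and Theorem 2.3 is proved. ∎

**Remark 5.2.** These two functionals do not improve the exponent even when they are combined with a box constraint $0\le u_1\le R$. For large $R$, the pulse (5.1) with $r=CR^{-1/4}$ obeys this constraint and gives $\min w\le e^{-c\sqrt R}$. At the same time, $g_\Omega(u_1)\le C$ and $g_Q(u_1)\le CR^{-1/4}$. In contrast, a fixed bound for $g_T(u_1)$ makes the separation independent of $R$.

## References

[1] L. A. Caffarelli: The obstacle problem revisited. *J. Fourier Anal. Appl.* **4** (1998), 383–402.

[2] E. Casas, R. Herzog, G. Wachsmuth: Analysis of spatio-temporally sparse optimal control problems of semilinear parabolic equations. *ESAIM Control Optim. Calc. Var.* **23** (2017), 263–295.

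[3] P. Colli, E. Rocca, J. Sprekels: Optimal control of a tumor growth model with hyperbolic relaxation of the chemical potential. arXiv:2603.14960 (2026).

[4] P. Colli, A. Signori, J. Sprekels: Optimal control of a phase field system modelling tumor growth with chemotaxis and singular potentials. *Appl. Math. Optim.* **83** (2021), 2017–2049; arXiv:1907.03566.

[5] P. Colli, A. Signori, J. Sprekels: Second-order analysis of an optimal control problem in a phase field tumor growth model with singular potentials and chemotaxis. *ESAIM Control Optim. Calc. Var.* **27** (2021); arXiv:2009.07574.

[6] H. Garcke, K. F. Lam, E. Rocca: Optimal control of treatment time in a diffuse interface model of tumor growth. *Appl. Math. Optim.* **78** (2018), 495–544.

[7] H. Garcke, K. F. Lam, E. Sitka, V. Styles: A Cahn–Hilliard–Darcy model for tumour growth with chemotaxis and active transport. *Math. Models Methods Appl. Sci.* **26** (2016), 1095–1148.

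[8] G. Glaeser: Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* **13** (1963), 203–210.

[9] P. Gyrya, L. Saloff-Coste: "Neumann and Dirichlet Heat Kernels in Inner Uniform Domains". Astérisque, vol. 336, Société Mathématique de France, Paris, 2011.

[10] R. Herzog, G. Stadler, G. Wachsmuth: Directional sparsity in optimal control of partial differential equations. *SIAM J. Control Optim.* **50** (2012), 943–963.

[11] A. Lunardi: "Analytic Semigroups and Optimal Regularity in Parabolic Problems". Birkhäuser, Basel, 1995.

[12] J. Moser: A sharp form of an inequality by N. Trudinger. *Indiana Univ. Math. J.* **20** (1971), 1077–1092.

[13] D. Nualart, E. Pardoux: White noise driven quasilinear SPDEs with reflection. *Probab. Theory Related Fields* **93** (1992), 77–89.

[14] J. Sprekels, F. Tröltzsch: Sparse optimal control of a phase field system with singular potentials arising in the modeling of tumor growth. *ESAIM Control Optim. Calc. Var.* **27** (2021); arXiv:2005.02784.

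[15] G. Stadler: Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices. *Comput. Optim. Appl.* **44** (2009), 159–181.
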